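\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\J}{\mathbb{J}}

\begin{document}

\title{Tangential Interpolatory Projection of Linear Quantum Stochastic Systems: A Proof by Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the theorem of Techakesari and Nurdin that their projection of a linear quantum stochastic system preserves physical realizability and interpolates the transfer function along prescribed directions. Both conclusions are written as identities among the same three forms, and the reduced-order system is shown to be the restriction of these forms to a subspace. One substitution then proves the theorem, and no interpolation theorem is invoked. The same argument covers the right tangential and the completely passive versions. As in the original construction, the commutation form must be non-degenerate on the interpolation subspace, and interpolation is asserted at points that are eigenvalues of neither the original nor the reduced state matrix. The condition on the reduced matrix is tacit in the original statement, and an example shows that it cannot be removed.
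\end{abstract}

\section{Introduction}

Linear quantum stochastic systems model harmonic oscillators coupled to bosonic fields, such as networks of optical cavities and parametric amplifiers. They are described by four matrices $(A,B,C,D)$, which must obey algebraic constraints known as the {\it physical realizability} conditions \cite{JNP08}. A model reduction method for these systems has to retain the constraints while approximating the transfer function.

Nurdin \cite{Nurd13} showed that the constraints survive the truncation of a subsystem. Techakesari and Nurdin \cite{TN15} then adapted the tangential interpolatory projection of Gallivan, Vandendorpe and Van Dooren \cite{GVV04} to the quantum setting. Their main result, \cite[Theorem 3]{TN15}, states that the projected system is physically realizable and interpolates the original transfer function. Its proof has two independent parts. Interpolation is imported from the classical projection theorem \cite[Theorem 1]{ABG10}. Realizability is checked by projecting the constraints one at a time and rewriting them with two intertwining identities. The realizability part reappears in the recent work of Borz\`i and Zhang \cite[Lemma 3.1]{BZ26}.

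In this paper, the two parts are replaced by one step. We attach three forms to a system, and note that realizability and the equation for an interpolation vector are both identities among these forms, required to hold for all test vectors. The forms of the reduced system are those of the original system, restricted to a subspace that contains the interpolation vectors. An identity that holds for all vectors holds on a subspace, and the theorem follows. The original realizability computation is already brief, so the saving lies in the ingredients: the classical theorem is not needed, and no equation has to be projected separately.

The underlying ideas have classical precedents. That a Galerkin approximation reproduces any solution lying in its trial space is a basic fact about reduced basis methods; see \cite{OR15}. The preservation of Hamiltonian and port-Hamiltonian structure by congruence is used in \cite{PM14,GPBV11}. The closest argument that we know is that of Mamunuzzaman and Zwart \cite[Theorem 3.6]{MZ22}, who prove interpolation for a symplectic reduction of a lossless port-Hamiltonian system by projecting the state equation directly. Our contribution is the choice of forms for which a single restriction gives both conclusions of \cite[Theorem 3]{TN15}. The reduction method itself is that of \cite{TN15}.

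Section \ref{sec:prelim} recalls the class of systems and introduces the forms. Section \ref{sec:modred} proves the theorem and its right tangential version, and shows why eigenvalues of the reduced state matrix must be excluded as interpolation points. Completely passive systems are treated in Section \ref{sec:passive}, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

We write $\imath=\sqrt{-1}$, and use $^*$, $^\top$ and $^\dagger$ for the complex conjugate, the transpose and the conjugate transpose. The standard basis vectors are $e_1,e_2,\ldots$, and
\[
\J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \J_n=I_n\otimes\J,\qquad\text{so that}\qquad \J_n^\dagger=\J_n^{-1}=-\J_n .
\]
A basis of a subspace is identified with the matrix whose columns are the basis vectors. Spans and ranges are taken over $\mathbb{C}$ unless the ambient space is real.

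\subsection{Linear quantum stochastic systems in quadrature form}

A system of $n$ oscillators with $m$ input fields and $\ell\le m$ output fields obeys
\begin{equation}
dx(t)=Ax(t)dt+Bdw(t),\qquad dy(t)=Cx(t)dt+Ddw(t). \label{eq:sys}
\end{equation}
Here $x$, $w$ and $y$ are vectors of $2n$, $2m$ and $2\ell$ quadrature operators, and the four matrices are real. The system is physically realizable when \cite{JNP08,TN15}
\begin{align}
A\J_n+\J_nA^\top+B\J_mB^\top&=0, \label{eq:pr1}\\
\J_nC^\top+B\J_mD^\top&=0, \label{eq:pr2}\\
D\J_mD^\top&=\J_\ell. \label{eq:pr3}
\end{align}
Its transfer function is $\Xi(s)=C(sI-A)^{-1}B+D$, defined when $s$ is not an eigenvalue of $A$.

\subsection{The three forms of a system}

For $s\in\mathbb{C}$ and $u,v\in\mathbb{C}^{2n}$, define a scalar, a row vector and a column vector by
\begin{equation}
\alpha_s(u,v)=u^\dagger(sI-A)\J_nv,\qquad \beta(u)=u^\dagger B,\qquad \gamma(v)=C\J_nv. \label{eq:forms}
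\end{equation}
The next lemma only rewrites the definitions in this notation. It applies to every system \eqref{eq:sys}, of any order.

\begin{lemma} \label{lem:forms}
(i) Conditions \eqref{eq:pr1} and \eqref{eq:pr2} are equivalent to
\begin{equation}
\alpha_0(u,v)-\alpha_0(v,u)^*=\beta(u)\J_m\beta(v)^\dagger,\qquad
\gamma(u)^\dagger=\beta(u)\J_mD^\dagger\qquad\text{for all }u,v. \label{eq:weak-pr}
\end{equation}
(ii) Let $\mu\in\mathbb{C}^{2\ell}$, and suppose that $\sigma$ is not an eigenvalue of $A$. Then $h=(\mu^\dagger C(\sigma I-A)^{-1})^\dagger$ is the only vector satisfying
\begin{equation}
\alpha_\sigma(h,v)=\mu^\dagger\gamma(v)\qquad\text{for all }v, \label{eq:weak-left}
\end{equation}
and $\mu^\dagger\Xi(\sigma)=\beta(h)+\mu^\dagger D$.
\end{lemma}

\begin{proof}
Since $\alpha_0(v,u)^*=u^\dagger\J_nA^\dagger v$ and $\gamma(u)^\dagger=-u^\dagger\J_nC^\dagger$, the identities \eqref{eq:weak-pr} are \eqref{eq:pr1} placed between $u^\dagger$ and $v$, and \eqref{eq:pr2} multiplied by $u^\dagger$. Since $\J_n$ is invertible, \eqref{eq:weak-left} says that $h^\dagger(\sigma I-A)=\mu^\dagger C$, which gives (ii).
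\end{proof}

\section{Tangential Interpolatory Projection as a Restriction} \label{sec:modred}

\subsection{The Petrov-Galerkin Reduced System}

Given $W,V\in\mathbb{R}^{2n\times2r}$ with $W^\top V=I$, the reduced-order system has $r$ oscillators and the matrices
\begin{equation}
A_r=W^\top AV,\qquad B_r=W^\top B,\qquad C_r=CV,\qquad D_r=D. \label{eq:red}
\end{equation}
Its transfer function is denoted by $\Xi_r$. Its forms, defined by \eqref{eq:forms} with $\J_r$ in place of $\J_n$, are denoted by $\alpha^r_s$, $\beta^r$ and $\gamma^r$.

The following textbook fact is needed only to know that the matrices $W$ and $V$ chosen in \cite{TN15} exist. We include the usual proof for completeness.

\begin{lemma} \label{lem:skew}
If $\Theta\in\mathbb{R}^{2r\times2r}$ is skew-symmetric and invertible, then $T\Theta T^\top=\J_r$ for some real invertible $T$.
\end{lemma}

\begin{proof}
Choose $p,q\in\mathbb{R}^{2r}$ with $p^\top\Theta q=1$. The subspace $\{u:p^\top\Theta u=q^\top\Theta u=0\}$ has codimension at most two and meets ${\rm span}\{p,q\}$ only in $0$, so it is a complement of that plane. In a basis consisting of $p$, $q$ and a basis of this complement, the form $u^\top\Theta v$ has the matrix ${\rm diag}(\J,\Theta')$, with $\Theta'$ skew-symmetric and invertible. Induction on $r$ completes the proof.
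\end{proof}

\subsection{Physical Realizability and Interpolation}

\subsubsection{Left Tangential Projection}

We use the construction and the hypotheses of \cite[Section 3.2.1]{TN15}. Take points $\sigma_1,\ldots,\sigma_{2r}\in\mathbb{C}$, not necessarily distinct, that are not eigenvalues of $A$, and non-zero directions $\mu_1,\ldots,\mu_{2r}\in\mathbb{C}^{2\ell}$. Assume that the vectors
\[
h_i=\left(\mu_i^\dagger C(\sigma_iI-A)^{-1}\right)^\dagger,\qquad i=1,\ldots,2r,
\]
span a subspace of dimension $2r$ that has a real basis $\widehat W$ with $\widehat W^\top\J_n\widehat W$ invertible. Let $T$ be any real matrix with $T(\widehat W^\top\J_n\widehat W)T^\top=\J_r$, and set
\begin{equation}
W=\widehat WT^\top,\qquad V=\J_nW(W^\top\J_nW)^{-1}. \label{eq:WV}
\end{equation}
Thus $W^\top\J_nW=\J_r$, and the definition of $V$ gives
\begin{equation}
W^\top V=I,\qquad \J_nW=V\J_r. \label{eq:pair}
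\end{equation}

\begin{theorem}[{\cite[Theorem 3]{TN15}}] \label{thm:left}
Let the system \eqref{eq:sys} be physically realizable, and let $W$ and $V$ be given by \eqref{eq:WV} under the above assumptions. Then the reduced-order system \eqref{eq:red} is physically realizable. Moreover,
\[
\mu_i^\dagger\Xi_r(\sigma_i)=\mu_i^\dagger\Xi(\sigma_i)
\]
for every $i$ for which $\Xi_r(\sigma_i)$ is defined, that is, for which $\sigma_i$ is not an eigenvalue of $A_r$.
\end{theorem}

\begin{proof}
Substituting $Wu$ and $Wv$ into \eqref{eq:forms} and using \eqref{eq:pair} gives, for all $u,v\in\mathbb{C}^{2r}$,
\begin{equation}
\begin{aligned}
\alpha_s(Wu,Wv)&=u^\dagger W^\top(sI-A)V\J_rv=\alpha^r_s(u,v),\\
\beta(Wu)&=u^\dagger W^\top B=\beta^r(u),\qquad
\gamma(Wv)=CV\J_rv=\gamma^r(v).
\end{aligned} \label{eq:restrict}
\end{equation}
So the reduced forms are the original forms restricted to ${\rm range}(W)$. This subspace contains $h_i$, say $h_i=Wz_i$. Hence the reduced forms inherit \eqref{eq:weak-pr}, and they inherit \eqref{eq:weak-left} for $(\sigma_i,\mu_i)$ with $z_i$ in place of $h_i$. As $D$ is unchanged, Lemma \ref{lem:forms} shows that the reduced system is physically realizable and that, if $\sigma_i$ is not an eigenvalue of $A_r$,
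\[
\mu_i^\dagger\Xi_r(\sigma_i)=\beta^r(z_i)+\mu_i^\dagger D=\beta(h_i)+\mu_i^\dagger D=\mu_i^\dagger\Xi(\sigma_i). \qedhere
\]
\end{proof}

\begin{remark}
The factor $\J_n$ in \eqref{eq:forms} is what turns the two-sided projection \eqref{eq:red} into a restriction to one subspace. It also has a physical meaning. By the commutation relations $[x_j,x_k]=2\imath(\J_n)_{jk}$, the quantities $2\imath\alpha_s(u,v)$ and $2\imath\gamma(v)$ are the commutators of $u^\dagger(sI-A)x$ and $Cx$ with $v^\top x$. The reduction keeps the observables $W^\top x$ together with these commutators.
\end{remark}

\subsubsection{Right Tangential Projection}

Now take non-zero directions $\nu_1,\ldots,\nu_{2r}\in\mathbb{C}^{2m}$, with the points $\sigma_i$ again not eigenvalues of $A$. Assume that the vectors $(\sigma_iI-A)^{-1}B\nu_i$ span a subspace of dimension $2r$ that has a real basis $\widehat V$ with $\widehat V^\top\J_n\widehat V$ invertible. By Lemma \ref{lem:skew}, the subspace has a real basis $V$ with $V^\top\J_nV=\J_r$.\footnote{The condition on $T$ printed after \cite[Eq.~(17)]{TN15} is equivalent to $T^\top(\widehat V^\top\J_n\widehat V)T=\J_r$. We therefore read $\widehat VT$ for $\widehat VT^\top$ in \cite[Eq.~(16)]{TN15}.} Set $W=\J_nV(V^\top\J_nV)^{-1}$.

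\begin{theorem}[{\cite[Theorem 6]{TN15}}] \label{thm:right}
If the system \eqref{eq:sys} is physically realizable, then so is the reduced-order system \eqref{eq:red} formed with these $W$ and $V$. Moreover, $\Xi_r(\sigma_i)\nu_i=\Xi(\sigma_i)\nu_i$ whenever $\sigma_i$ is not an eigenvalue of $A_r$.
\end{theorem}

\begin{proof}
We have $V^\top W=I$ and $\J_nW=-V\J_r^{-1}=V\J_r$. So \eqref{eq:pair} and \eqref{eq:restrict} hold, and realizability is inherited as before. The vector $g_i=\J_n^{-1}(\sigma_iI-A)^{-1}B\nu_i$ is the only solution of
\[
\alpha_{\sigma_i}(u,g_i)=\beta(u)\nu_i\qquad\text{for all }u,
\]
and $\Xi(\sigma_i)\nu_i=\gamma(g_i)+D\nu_i$. Since $\J_ng_i\in{\rm range}(V)={\rm range}(\J_nW)$, we can write $g_i=Wz_i$. By restriction, $z_i$ solves the same equation for the reduced system. Hence $\Xi_r(\sigma_i)\nu_i=\gamma^r(z_i)+D\nu_i=\Xi(\sigma_i)\nu_i$.
\end{proof}

\subsection{Illustrative example (an eigenvalue of the reduced system)}

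The requirement that $\sigma_iI-A_r$ be invertible is standard in the classical theory; see \cite[Section 3.2]{BG14}. In \cite{TN15} it is implicit in the expression $\Xi_r(\sigma_i)$. One might hope to dispense with it when $\Xi_r$ extends analytically to $\sigma_i$. The following example shows that the theorem would then be false, so stating the requirement loses nothing of the original result.

\begin{example} \label{ex:eig}
Consider two coupled cavities with $n=m=2$, $\ell=1$ and
\[
A=\begin{bmatrix}-2I_2&I_2\\-I_2&-2I_2\end{bmatrix},\qquad B=2I_4,\qquad D=\begin{bmatrix}0&I_2\end{bmatrix},\qquad C=-2D.
\]
Here $A\J_2+\J_2A^\top=-4\J_2$, and \eqref{eq:pr1}--\eqref{eq:pr3} hold. The eigenvalues of $A$ are $-2\pm\imath$. Take $r=1$, $\sigma_1=\sigma_2=-2$ and $(\mu_1,\mu_2)=(e_1,e_2)$. Then $C(-2I-A)^{-1}=[\,2I_2\ \ 0\,]$, so the assumptions preceding \eqref{eq:WV} hold and we may take $W=V=[\,I_2\ \ 0\,]^\top$. This gives $A_r=-2I_2$ and $C_r=0$. Thus $\Xi_r$ is the constant $[\,0\ \ I_2\,]$, whereas $\Xi(-2)=[\,4I_2\ \ I_2\,]$. Interpolation fails in both directions.
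\end{example}

\begin{remark}
The proof of Theorem \ref{thm:left} also describes exactly what happens at such a point. The inherited identity \eqref{eq:weak-left} reads $\mu_i^\dagger C_r=z_i^\dagger(\sigma_iI-A_r)$, and it holds whether or not $\sigma_iI-A_r$ is invertible. Together with $\mu_i^\dagger\Xi(\sigma_i)=z_i^\dagger B_r+\mu_i^\dagger D$, it gives
\[
\mu_i^\dagger\Xi_r(s)-\mu_i^\dagger\Xi(\sigma_i)=(\sigma_i-s)\,z_i^\dagger(sI-A_r)^{-1}B_r .
\]
So $\mu_i^\dagger\Xi_r(s)\to\mu_i^\dagger\Xi(\sigma_i)$ as $s\to\sigma_i$ if and only if the rational function $z_i^\dagger(sI-A_r)^{-1}B_r$ has no pole at $\sigma_i$.
\end{remark}

\section{Completely Passive Linear Quantum Stochastic Systems} \label{sec:passive}

A completely passive system can be written in terms of annihilation operators alone, as
\[
da(t)=Fa(t)dt+Gd\mathcal{A}(t),\qquad dY(t)=Ha(t)dt+Kd\mathcal{A}(t),
\]
with $F\in\mathbb{C}^{n\times n}$, $G\in\mathbb{C}^{n\times m}$, $H\in\mathbb{C}^{\ell\times n}$ and $K\in\mathbb{C}^{\ell\times m}$. Its transfer function is $\Xi(s)=H(sI-F)^{-1}G+K$. In this form the physical realizability conditions are \cite[Section 4]{TN15}
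\begin{equation}
F+F^\dagger+GG^\dagger=0,\qquad H^\dagger+GK^\dagger=0,\qquad KK^\dagger=I_\ell, \label{eq:pr-passive}
\end{equation}
where the last condition says that $K$ can be completed to a unitary matrix.

Take points $\sigma_1,\ldots,\sigma_r$ that are not eigenvalues of $F$, and directions $\mu_1,\ldots,\mu_r\in\mathbb{C}^\ell$ such that the vectors $(\mu_i^\dagger H(\sigma_iI-F)^{-1})^\dagger$ are linearly independent. Let $V_a$ be an orthonormal basis of their span.

\begin{theorem}[{\cite[Theorem 10]{TN15}}] \label{thm:passive}
If $(F,G,H,K)$ satisfies \eqref{eq:pr-passive}, then so does
\[
(F_r,G_r,H_r,K_r)=(V_a^\dagger FV_a,\ V_a^\dagger G,\ HV_a,\ K).
\]
Moreover, $\mu_i^\dagger\Xi_r(\sigma_i)=\mu_i^\dagger\Xi(\sigma_i)$ whenever $\sigma_i$ is not an eigenvalue of $F_r$.
\end{theorem}

\begin{proof}
Replace $(A,B,C,D)$ by $(F,G,H,K)$, each $\J_k$ by $\imath I_k$, and $^\top$ by $^\dagger$. Then \eqref{eq:pr1}--\eqref{eq:pr3} become \eqref{eq:pr-passive}, and $W=V=V_a$ satisfies \eqref{eq:pair}. Apart from \eqref{eq:pair}, the only properties of $\J_k$ used in the proofs of Lemma \ref{lem:forms} and Theorem \ref{thm:left} are that it is invertible and that $\J_k^\dagger=-\J_k$. Both hold for $\imath I_k$, so those proofs apply unchanged.
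\end{proof}

\section{Conclusion} \label{sec:conclusion}

We have shown that the projection of Techakesari and Nurdin restricts the three forms \eqref{eq:forms} to a subspace. Physical realizability passes to the reduced system for this reason alone, and so does tangential interpolation at each chosen point where both transfer functions are defined. The left, right and completely passive reduction theorems all follow from the substitution \eqref{eq:restrict}.

\end{document}
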